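# Entropy Suffices: Asymptotically Exact Contraction of High-Entropy Convex Sets under Sparse Random Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much a random sign matrix with $m$ rows and $s\ge1$ nonzeros per column contracts a compact subset $T$ of the unit ball. Assume that $T$ has Gaussian width $O(\sqrt m)$, and that its vectors have Rényi entropy, of some fixed order above 1, at least $\log(m/s)$ plus a large constant. For large $m$, in any ambient dimension, and up to an arbitrarily small additive error, we prove:

(a) a formula for $\min_{x\in T}\|Ax\|$ that is exact for convex sets and a lower bound for the others;

(b) Gordon's lower bound, with its sharp constant, even for feature hashing ($s=1$);

(c) that on convex sets meeting the entropy condition for $s=1$, feature hashing contracts no more than any other sparsity, and no sparsity contracts more than a Gaussian matrix.

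The advantage over Gaussian matrices can be nearly as large as possible. The entropy threshold is optimal up to the additive constant, and (b) fails at fixed $s$ for every other symmetric unit-variance law of the nonzero entries. The main tool is a min–max theorem for sparse matrices. Our results concern contraction only, not stretching.

**2012 ACM Subject Classification** Theory of computation → Random projections and metric embeddings

**Keywords and phrases** Feature Hashing, Rényi Entropy, Gaussian Min–Max Theorem, Escape Through a Mesh

## 1 Introduction

Many uses of a random embedding $A:\mathbb R^n\to\mathbb R^m$ depend on the restricted minimum singular value
$$\sigma(A;T)=\min_{x\in T}\|Ax\|.$$
If $T$ consists of the possible error directions of a recovery problem, $\sigma$ measures its stability. If $T$ is the difference of two convex classes, $\sigma$ is their distance after embedding. If $T$ is the set of residuals of a constrained regression, $\sigma$ is the value of the sketched problem. Throughout, $T$ is a nonempty compact subset of the Euclidean unit ball.

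For a matrix $G$ with independent $N(0,1/m)$ entries, $\sigma$ is well understood. With $h$ standard normal in $\mathbb R^n$, put
$$w(T)=\mathbb E\max_{x\in T}\langle h,x\rangle,\qquad \mathcal E_G(T)=\Big(\mathbb E\min_{x\in T}\big[\|x\|+\langle h,x\rangle/\sqrt m\big]\Big)_+ .$$
As $m\to\infty$, in probability and uniformly in $T$,
$$\sigma(G;T)\ge \mathcal E_G(T)-o(1),\qquad\text{with equality up to } o(1)\text{ if $T$ is convex.}\tag{1}$$
The inequality is Gordon's [8, 9]; for the equality see [20, 23, 18]. For sets of unit vectors, $\mathcal E_G(T)=(1-w(T)/\sqrt m)_+$. The constant 1 in front of the width locates the phase transitions of convex recovery [4, 1].

Sparse matrices [15], and above all feature hashing [24], are much cheaper to apply. Freksen, Kamma and Larsen [6] and Jagadeesan [14] explained their accuracy on a single vector through the ratio $\|x\|_\infty/\|x\|$. Skorski [19] replaced this ratio by a statistic close to Rényi entropy, and asked what happens for non-Rademacher entries. That work suggests a sharper question:

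**On data of high entropy, does one nonzero per column contract any more than a Gaussian matrix does?**

Existing results leave this open for two reasons.

1. **Bounds for general sets lose constants and logarithms.** The results of [6, 14, 19] treat one vector at a time, with unspecified constants. The theorem of Bourgain, Dirksen and Nelson [3] covers all sets, but loses powers of $\log n$ in both $m$ and $s$. The recent sharp sparsity bounds of [12, 2] and the obstruction in [13] concern subspaces.

2. **Universality needs many nonzeros.** Oymak and Tropp [18] extended (1) to independent entries with bounded moments, which allows a constant fraction of nonzeros. Their embedding dimension is accurate up to $o(n)$. Han and Shen [10] treat delocalized regression problems with dense designs, and the sparse–dense equivalence of Korada and Montanari [16] requires the degree to grow. We show that universality is false at $s=1$, however large the entropy is.

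## 2 Our Contribution

We answer the question negatively, and find the law that takes the place of (1).

### 2.1 Contraction under Sparse Random Embeddings

For $\alpha>1$ and $\|x\|\le1$, let
$$H_\alpha(x)=\frac1{1-\alpha}\log\sum_i|x_i|^{2\alpha},\qquad H_\alpha(T)=\min_{x\in T}H_\alpha(x).$$
For a unit vector, this is the Rényi entropy of $(x_i^2)$. A lower bound on $H_\alpha$ is an upper bound on $\|x\|_{2\alpha}$, so it passes to convex hulls.

> **Algorithm 1** (Sparse sign matrix $A=A^{(s)}\in\mathbb R^{m\times n}$). Independently for each column, draw a uniform set of $s$ rows. Fill these positions with independent uniform values $\pm s^{-1/2}$, and the others with zeros.

Let $u^*$ be the decreasing rearrangement of $(|u_r|)$, and let $g$ be standard normal in $\mathbb R^m$. Set
$$q=\mathbb E g^*/\sqrt m,\qquad \gamma(u)=\langle u^*,q\rangle,\qquad \delta_m=(1-\|q\|^2)^{1/2}.$$
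Thus $\gamma(u)$ measures how well $u$ can be aligned with a Gaussian vector. We have $\delta_m\to0$ (Proposition 11). The quantity that governs $A^{(s)}$ is
$$\mathcal E_s(T)=\max_{\|u\|\le1}\ \mathbb E\min_{x\in T}\big[\gamma(u)\|x\|+\langle A^\top u,x\rangle\big].\tag{2}$$
Here $u$ is deterministic, so $A^\top u$ has i.i.d. coordinates. For $s=1$ they are randomly signed samples from the coordinates of $u$.

**Theorem 1 (The exact law).** For all $\alpha>1$ and $\epsilon\in(0,1)$ there is $C=C(\alpha,\epsilon)$ with the following property. Let $m\ge C$ and $1\le s\le m$, let $n$ be arbitrary, and suppose that $w(T)\le\sqrt m/\epsilon$ and
$$H_\alpha(T)\ge\log(m/s)+C.\tag{3}$$

(a) With probability at least $1-e^{-m/C}$, $\ \sigma(A;T)\ge\mathcal E_s(T)-\epsilon$.

(b) If $T$ is convex, then with probability at least $1-\epsilon$, $\ \sigma(A;T)\le\mathcal E_s(T)+\epsilon$.

**Theorem 2 (Ordering).** For every $T$ and all $1\le s\le m$,
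$$\mathcal E_G(T)-\delta_m^2\le\mathcal E_s(T)\le\mathcal E_1(T)+\delta_m .$$

**Corollary 3.** For a suitable $C=C(\alpha,\epsilon)$ and all $m\ge C$, the following hold.

(a) Under (3) alone, $\sigma(A;T)\ge\mathcal E_G(T)-\epsilon$ with probability at least $1-e^{-m/C}$. For sets of unit vectors this gives
$$\min_{x\in T}\|Ax\|\ge1-\frac{w(T)}{\sqrt m}-\epsilon .$$

(b) Let $T$ be convex, with $w(T)\le\sqrt m/\epsilon$ and $H_\alpha(T)\ge\log m+C$. For each $s$, with probability at least $1-\epsilon$,
$$\sigma(G;T)-\epsilon\le\sigma(A^{(s)};T)\le\sigma(A^{(1)};T)+\epsilon .$$

In the next theorem all sets are convex, and the entropy bounds hold for every $\alpha>1$.

**Theorem 4 (Sharpness).** Let $\epsilon\in(0,1)$.

(a) *The gain can be nearly total.* For every $\Delta>0$ and integer $M\ge1$ there is $D$ with the following property. For each $m\ge D$, some $T$ with $n\le Dm$ and $H_\alpha(T)\ge\log m+\Delta$ has $\sigma(A^{(1)};T)\ge1-\epsilon$, while a Gaussian embedding with $Mm$ rows has $\sigma\le\epsilon$. Each event has probability at least $1-\epsilon$.

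(b) *The threshold is optimal.* There is $\delta>0$ such that, for all positive integers with $sk\le\delta m$, some $T$ (in a large dimension $n$) has $H_\alpha(T)\ge\log k$ and $\mathcal E_G(T)\ge1-\epsilon$, but $\sigma(A^{(s)};T)\le\epsilon$ with probability at least $1-\epsilon$.

(c) *Signs are necessary.* Fix $s$, and replace the signs in Algorithm 1 by i.i.d. copies of a symmetric variable $W$ with $\mathbb EW^2=1$ and $\mathbb P(|W|=1)<1$. There is $c>0$ such that, for all large $m$, sets $T$ of arbitrarily large entropy satisfy $\sigma(A;T)\le\mathcal E_G(T)-c$ with probability at least $0.9$.

**Remark 5 (Intuition).** A lower bound on $\|Ax\|$ is witnessed by a test vector $u$. The law of $G^\top u$ depends only on $\|u\|$, whereas the law of $A^\top u$ depends on the whole histogram of $u$. The Gaussian histogram recovers (1), and every other histogram is an additional option. At $s=1$, essentially any symmetric law of variance at most $1/m$ is available for the coordinates of $A^\top u$.

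**Remark 6 (Comparison with earlier bounds).** At fixed distortion, take $e^{\Theta(m)}$ vectors. The bound of [19] then asks for Rényi entropy of order $\Theta(m)$ to be at least $\log(m^2/s)-O(1)$. Condition (3) lowers the required effective support from $m^2/s$ to $m/s$ and allows any fixed order above 1. Our results also cover infinite sets and give the sharp constant. On the other hand, [6, 14, 19, 3] control stretching as well, and they allow vanishing distortion. Our error is additive, and we do not optimize $C(\alpha,\epsilon)$.

**Remark 7 (Relation to extractors).** For $s=1$ and $\alpha=2$, condition (3) says that the collision entropy exceeds the logarithm of the number of buckets by a constant. This has the same form as the hypothesis of the leftover hash lemma [11].

**Remark 8 (Bounded signals).** Differences of data points may be spiky, as noted in [19]. For bounded signals, however, spiky differences are short. Let $x\in X\subset[-1,1]^n$, and suppose that the directions from $x$ to the other points of $X$ have width at most $(1-2\epsilon)\sqrt m$. A difference of length at least $2e^{C/2}\sqrt{m/s}$ satisfies (3) after normalization. So, on the event of Corollary 3(a), every $x'\in X$ obeys
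$$\|x'-x\|\le\max\big(2e^{C/2}\sqrt{m/s},\ \|Ax'-Ax\|/\epsilon\big).$$
Gordon's number of noiseless measurements therefore determines $x$ up to a squared error of $O_\epsilon(m/(sn))$ per coordinate.

### 2.2 Techniques of Independent Interest

We allow unequal column degrees. Let $B\in\mathbb R^{m\times n}$ be drawn as in Algorithm 1, except that column $i$ has $s_i\le\min(s,m)$ nonzeros, still of size $s^{-1/2}$. Write $\|x\|_B^2=\sum_i(s_i/s)x_i^2$. Let $G_B$ have independent entries, with law $N(0,s_i/(sm))$ in column $i$.

#### 2.2.1 A Min–Max Theorem for Sparse Matrices

For an integer $L\ge1$, define the grid
$$U_L=\{u\in(L\sqrt m)^{-1}\mathbb Z^m:\ \|u\|\le1,\ \|u\|_\infty\le L/\sqrt m\}.$$

**Lemma 9.** For all $\alpha>1$, $\epsilon\in(0,1)$ and $L$ there is $C$ with the following property. Suppose that $m\ge C$, $w(T)\le L\sqrt m$ and (3) holds. For nonempty $U\subset U_L$ and continuous $\psi:T\to\mathbb R$, put
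$$\Xi=\mathbb E_g\max_{u\in U}\mathbb E_B\min_{x\in T}\Big[\|x\|_B\frac{\langle g,u\rangle}{\sqrt m}+\langle u,Bx\rangle+\psi(x)\Big].$$
Then, with probability at least $1-e^{-\epsilon^2m/10}$,
$$\min_{x\in T}\max_{u\in U}[\langle u,Bx\rangle+\psi(x)]\ge\Xi-\epsilon,\qquad \max_{u\in U}\min_{x\in T}[\langle u,Bx\rangle+\psi(x)]\le\Xi+\epsilon .$$

It will matter that the failure probability does not depend on $L$.

#### 2.2.2 Gaussian Replacement at Fixed Column Degree

The next lemma uses the smoothing and replacement method of [5, 16, 18]. A zero-bias coupling [7] handles the dependence within a column.

**Lemma 10.** For all $\eta\in(0,1)$ and $L,M\ge1$ there is $\theta>0$ with the following property. Let
$$F(Z)=\min_a\max_b\,[\langle u_{ab},Zx_{ab}\rangle+c_{ab}],$$
with at most $e^{Mm}$ pairs $(a,b)$ and arbitrary real $c_{ab}$. Suppose that $u_{ab}$ and $x_{ab}$ have norm at most 1, that $\|u_{ab}\|_\infty\le L/\sqrt m$, and that $\|x_{ab}\|_\infty\le\theta\sqrt{s/m}$. Then $|\mathbb EF(B)-\mathbb EF(G_B)|\le\eta$, and
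$$\mathbb P\big(|F(B)-\mathbb EF(G_B)|>\eta+t\big)\le2e^{-t^2m/2}\qquad(0<t\le1).$$

Changing signs gives the same statement for a max–min.

### 2.3 Proof Outline

Lemma 10 cannot be applied to a fine net of $T$, because Theorem 4(a) shows that fine scales behave in a non-Gaussian way. We therefore use majorizing measures to cut $T$ into $e^{O(m)}$ cells, each at a scale that contributes little to the width. Inside a cell, concentration replaces the optimum by its mean under the sparse matrix. Only the centers of the cells are passed to a Gaussian matrix. We apply Gordon's inequality to the centers and then undo both replacements, which proves Lemma 9.

Theorem 1(a) follows quickly. Part (b) also uses convex duality, and needs a separate argument for test vectors with a few large coordinates.

### 2.4 Organization

Section 3 collects the tools. Section 4 proves the two lemmas and Theorem 2, and Section 5 lists open problems. Appendix A completes Theorem 1 and Corollary 3. Appendix B proves Theorem 4.

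## 3 Preliminaries

### 3.1 Basic Notation

The norm $\|\cdot\|$ is Euclidean, $A_i$ is column $i$, and $A_R$ consists of the rows in $R$. The constants $C_0,C_1,\dots$ are absolute, and $g_1$ is a standard normal scalar.

We write $\xi\preceq\zeta$ if $\mathbb Ef(\xi)\le\mathbb Ef(\zeta)$ for every convex $f$. This holds when $\xi$ is distributed as a conditional expectation of $\zeta$. It extends coordinatewise to vectors with independent coordinates. Since $\operatorname{sign}g_1=\sqrt{\pi/2}\,\mathbb E[g_1\mid\operatorname{sign}g_1]$, any mixture $\xi$ of Rademacher sums with variances at most $v^2$ satisfies
$$\xi\preceq\sqrt{\pi/2}\,v\,g_1.\tag{4}$$

Entropy enters only through Markov's inequality. Under (3), for $x\in T$ and $\theta>0$,
$$\sum_{i:\,|x_i|>\theta\sqrt{s/m}}x_i^2\le(\theta^2e^C)^{1-\alpha}.\tag{5}$$

### 3.2 Auxiliary Functions

Let $d(g)=\|g^*/\sqrt m-q\|$ and $\Theta(t,u)=\mathbb E\min_{x\in T}[t\|x\|+\langle u,Ax\rangle]$.

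**Proposition 11.**

(a) $\mathbb Ed(g)^2=\delta_m^2\to0$ as $m\to\infty$.

(b) The function $\gamma$ is a norm, and $\gamma(u)\le\|u\|$. If $u$ has at most $\nu m$ nonzeros, then $\gamma(u)\le(3\nu)^{1/4}\|u\|$.

(c) $\Theta$ is nondecreasing and 1-Lipschitz in $t$. It is invariant under signed permutations of $u$, and nonincreasing in each $|u_r|$.

*Proof.* (a) The identity is the formula for a variance. This variance is at most the expected squared $L_2$ distance between the empirical and the true quantile functions of $|g_1|$, which tends to zero.

(b) The value $\gamma(u)$ is the maximum of $\langle Pu,q\rangle$ over signed permutations $P$. Use $\|q\|\le1$, the bound $\|q\|_4^4\le3/m$, and Hölder's inequality.

(c) The dependence on $t$ follows from $0\le\|x\|\le1$. The matrices $PA$ and $A$ have the same law, so $\Theta$ is even in each $u_r$. It is also concave in $u$. ∎

### 3.3 Probabilistic Techniques

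**Proposition 12 (Gordon [8, 9]).** Let $(x_j)$ and $U$ be finite families in the unit balls of $\mathbb R^n$ and $\mathbb R^m$. For real $c_{ju}$ and independent standard normal $g,h$, put
$$Y_{ju}=\big(\|x_j\|\langle g,u\rangle+\|u\|\langle h,x_j\rangle\big)/\sqrt m+c_{ju}.$$
Then
$$\mathbb E\min_j\max_u[\langle u,Gx_j\rangle+c_{ju}]\ge\mathbb E\min_j\max_uY_{ju}-m^{-1/2},$$
$$\mathbb E\max_u\min_j[\langle u,Gx_j\rangle+c_{ju}]\le\mathbb E\max_u\min_jY_{ju}+m^{-1/2}.$$

The second inequality is the first one applied to $-G^\top$. The term $m^{-1/2}$ pays for removing Gordon's auxiliary scalar Gaussian.

**Proposition 13 (Majorizing measures [22]).** There are sets $T_k\subset T$ with $|T_k|\le2^{2^k}$ such that
$$\sum_{k\ge0}2^{k/2}\operatorname{dist}(x,T_k)\le C_0w(T)\qquad\text{for all }x\in T.$$

**Proposition 14 (Convex concentration [21, 17]).** Let $\|u\|_\infty\le\kappa$. Let $\zeta_{il}=\varepsilon_{il}u_{\pi_i(l)}$, where the signs $\varepsilon_{il}$ and permutations $\pi_i$ are uniform and independent. If $f$ is 1-Lipschitz and either convex or concave, then
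$$\mathbb P(|f(\zeta)-\mathbb Ef(\zeta)|>t)\le C_1e^{-t^2/(C_1\kappa^2)}.$$

This is the usual consequence of Talagrand's convex distance inequality, in McDiarmid's version for independent permutations. A sign is a permutation of two elements. The Euclidean distance from $\zeta$ to the convex hull of its values on an event is at most $\sqrt8\,\kappa$ times the convex distance to that event.

## 4 Proofs

### 4.1 Gaussian Replacement

*Proof of Lemma 10.* **Smoothing.** Write $V_{ab}=\langle u_{ab},Zx_{ab}\rangle+c_{ab}$ and $\beta=3Mm/\eta$. Define
$$S_a=\beta^{-1}\log\sum_be^{\beta V_{ab}},\qquad F_\beta=-\beta^{-1}\log\sum_ae^{-\beta S_a}.$$
Then $|F_\beta-F|\le\eta/3$. Introduce the probabilities $p(b|a)=e^{\beta(V_{ab}-S_a)}$ and $p(a)=e^{-\beta(S_a-F_\beta)}$. Let $[\,\cdot\,]$ denote the average under $p(a)p(b|a)$.

Fix an entry $(r,i)$. Put $X_{ab}=(u_{ab})_r(x_{ab})_i$ and $\bar X_a=\sum_bp(b|a)X_{ab}$. For $\Phi=e^{\lambda F_\beta}$ with $|\lambda|\le m$, differentiation gives
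$$\partial_{ri}^2\Phi=\lambda\Phi\big((\lambda+\beta)[X]^2-2\beta[\bar X^2]+\beta[X^2]\big).$$
Each of the three averages integrates $X_{ab}X_{a'b'}$ against a coupling of $p(a)p(b|a)$ with itself. The weights of that coupling are products of at most four of the probabilities above.

Suppose that passing from $Z$ to $Z'$ changes every $V_{ab}$ by at most $\omega\le1/\beta$. Each probability, and also $\Phi$, then changes by a factor between $e^{-2\beta\omega}$ and $e^{2\beta\omega}$. By Cauchy–Schwarz,
$$|\partial_{ri}^2\Phi(Z')-\partial_{ri}^2\Phi(Z)|\le C_2|\lambda|\beta^2\omega\,\Phi(Z)\,[u_r^2x_i^2],\tag{6}$$
where the average is taken at $Z$. These averages sum to at most 1 over $(r,i)$.

**Coupling.** For $s_i\ge1$, construct $B^{ri}$ from $B$ as follows. If $B_{ri}=0$, first delete a uniformly chosen nonzero of column $i$. In either case, replace entry $(r,i)$ by an independent uniform variable on $[-s^{-1/2},s^{-1/2}]$.

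The other entries of $B^{ri}$ are distributed as those of $B$ given $B_{ri}\ne0$. Hence, by the fundamental theorem of calculus,
$$\mathbb E\,B_{ri}f(B)=\frac{s_i}{sm}\,\mathbb E\,\partial_{ri}f(B^{ri}).$$
The change lies in one column and has $\ell_1$ norm at most $2/\sqrt s$. It therefore changes every $V_{ab}$ by at most $\omega=2L\theta/m$.

**Interpolation.** Let $Z_t=\sqrt tB+\sqrt{1-t}\,G_B$, with $B$ and $G_B$ independent. Define $Z_t^{ri}$ in the same way from $B^{ri}$. The last identity and Gaussian integration by parts give
$$\frac d{dt}\mathbb E\Phi(Z_t)=\frac12\sum_{r,i}\frac{s_i}{sm}\,\mathbb E\big(\partial_{ri}^2\Phi(Z_t^{ri})-\partial_{ri}^2\Phi(Z_t)\big).$$
Choose $\theta$, depending only on $\eta,L,M$, so that $\beta\omega\le1$ and $C_2\beta^2\omega/m\le\eta/3$. By (6), the derivative is at most $(|\lambda|\eta/3)\,\mathbb E\Phi(Z_t)$ in absolute value. Thus
$$\big|\log\mathbb Ee^{\lambda F_\beta(B)}-\log\mathbb Ee^{\lambda F_\beta(G_B)}\big|\le|\lambda|\eta/3.$$
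Letting $\lambda\to0$ proves the claim about means.

Since $F_\beta$ is 1-Lipschitz in the Frobenius norm, Gaussian concentration bounds the second logarithm by $\lambda\mathbb EF_\beta(G_B)+\lambda^2/(2m)$. Markov's inequality with $\lambda=\pm tm$ gives the tail bound. ∎

### 4.2 The Min–Max Theorem

*Proof of Lemma 9.* We choose $\eta$ small in terms of $\epsilon$ and $L$. We then choose $\ell$, $M$, $\theta$ and $C$, in this order.

**Step 1: cells.** Let $k_0$ be the least integer with $2^{k_0}\ge2Lm$, and let $\ell=\lceil C_0L/\eta\rceil$. For each pair $j=(k,z)$ with $k_0\le k<k_0+\ell$ and $z\in T_k$, define
$$Q_j=\{x\in T:\ 2^{k/2}\|x-z\|\le\eta\sqrt m\}.$$
These cells cover $T$, because one of the $\ell$ corresponding terms in Proposition 13 is at most $\eta\sqrt m$. Since $|U|\le(2L^2+1)^m\le e^{2Lm}$, there are at most $e^{Mm}$ pairs $(j,u)$, where $M=M(L,\ell)$.

Take $\theta$ from Lemma 10. Obtain $x_j$ from $z$ by zeroing its coordinates of size above $\theta\sqrt{s/m}$. The ratio $2^k/m$ is bounded in terms of $L$ and $\ell$. So, for large $C$, (5) gives
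$$\|x-x_j\|\le2\eta\sqrt{m/2^k}\le2\eta\qquad(x\in Q_j).\tag{7}$$

**Step 2: concentration inside cells.** Put
$$Z_{ju}=\min_{x\in Q_j}[\langle u,B(x-x_j)\rangle+\psi(x)],\qquad c_{ju}=\mathbb EZ_{ju},\qquad D=\max_{j,u}|Z_{ju}-c_{ju}|.$$
In the notation of Proposition 14, $\langle u,By\rangle=s^{-1/2}\sum_i\sum_{l\le s_i}y_i\zeta_{il}$. Hence $Z_{ju}$ is a concave function of $\zeta$, and by (7) its Lipschitz constant is at most $2\eta\sqrt{m/2^k}$. With $\kappa=L/\sqrt m$ we obtain
$$\mathbb P(|Z_{ju}-c_{ju}|>C_3L\eta t)\le e^{-4t^22^k}\qquad(t\ge1).$$
There are at most $e^{2\cdot2^k}$ pairs at level $k$. Therefore
$$\mathbb P(D>C_3L\eta t)\le e^{-t^2m}\quad(t\ge1),\qquad \mathbb ED\le2C_3L\eta.\tag{8}$$
Define
$$F_-(Z)=\min_j\max_u[\langle u,Zx_j\rangle+c_{ju}],\qquad F_+(Z)=\max_u\min_j[\langle u,Zx_j\rangle+c_{ju}].$$
The min–max in the lemma is at least $F_-(B)-D$. The max–min is at most $F_+(B)+D$.

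**Step 3: Gaussian comparison of the centers.** By Lemma 10, $F_\pm(B)$ is within $\eta+\epsilon/2$ of $\mathbb EF_\pm(G_B)$ for both signs, except with probability $4e^{-\epsilon^2m/8}$.

Let $\tilde x_j$ have coordinates $\sqrt{s_i/s}\,(x_j)_i$. Put $t_u=\langle g,u\rangle/\sqrt m$ and
$$f_u(t,h)=\min_j\big[t\|x_j\|_B+\|u\|\langle h,\tilde x_j\rangle/\sqrt m+c_{ju}\big].$$
Apply Proposition 12 to the vectors $\tilde x_j$. Since a min–max is at least the corresponding max–min,
$$\mathbb EF_+(G_B)-m^{-1/2}\le\mathbb E_{g,h}\max_uf_u(t_u,h)\le\mathbb EF_-(G_B)+m^{-1/2}.$$

**Step 4: averaging over $h$.** The function $f_u$ depends only on $u^*$, because the law of $B$ is invariant under signed permutations of rows. On the grid there are at most $(m+1)^{L^2+1}$ possible values of $u^*$.

The function $f_u$ is 1-Lipschitz in $t$ and $m^{-1/2}$-Lipschitz in $h$. Fix $g$ and round each $t_u$ to a multiple of $m^{-1/2}$. At most $N=(m+1)^{L^2+1}(2\|g\|+3)$ different functions of $h$ remain. Gaussian concentration gives
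$$0\le\mathbb E_h\max_uf_u(t_u,h)-\max_u\mathbb E_hf_u(t_u,h)\le\big(2+\sqrt{2\log N}\big)/\sqrt m .$$
For large $m$, the average of the right side over $g$ is at most $\eta$.

**Step 5: reassembling the cells.** Fix $u$ and $t$. By the law of $G_B^\top u$,
$$\mathbb E_hf_u(t,h)=\mathbb E\min_j[t\|x_j\|_B+\langle u,G_Bx_j\rangle+c_{ju}].$$
We make three replacements in this expression.

- Replacing $G_B$ by $B$ costs at most $\eta$, by Lemma 10 with a single test vector.
- Replacing $c_{ju}$ by $Z_{ju}$ costs at most $\mathbb ED$.
- Replacing $\|x_j\|_B$ by $\|x\|_B$ inside the minimum over $Q_j$ costs at most $2\eta|t|$, by (7).

The result is $\mathbb E_B\min_{x\in T}[t\|x\|_B+\langle u,Bx\rangle+\psi(x)]$. Since $\mathbb E\max_u|t_u|\le1$, we conclude that
$$\big|\mathbb E_{g,h}\max_uf_u(t_u,h)-\Xi\big|\le4\eta+2C_3L\eta .$$

Using (8) with $t=1$, the total error is at most $\epsilon/2+m^{-1/2}+5\eta+3C_3L\eta$. This is at most $\epsilon$ for small $\eta$ and large $m$. The failure probability is at most $e^{-m}+4e^{-\epsilon^2m/8}\le e^{-\epsilon^2m/10}$. ∎

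### 4.3 Comparing Sparsities

*Proof of Theorem 2.* Columns have unit length. So, for $g$ independent of $A$, the variable $\langle g,A_1\rangle$ is exactly standard normal. Write $u^g$ for $u^*$ rearranged to have the signs and the ranks of absolute values of $g$.

Given $A_1$ and those signs and ranks, the conditional mean of $\langle g,A_1\rangle$ is $\sqrt m\langle q^g,A_1\rangle$. This has the law of $\sqrt m\langle q,A_1\rangle$. Hence $A^\top q\preceq h/\sqrt m$. The minimum in (2) is concave in $A^\top u$, and $\gamma(q)=1-\delta_m^2$. Taking $u=q$ or $u=0$ in (2) proves the first inequality.

For the second, let $u$ attain $\mathcal E_s(T)$. Let $(\xi_r,g'_r)_{r\le m}$ be independent copies of the pair
$$\big(\langle u^g,A_1^{(s)}\rangle,\ \langle g,A_1^{(s)}\rangle\big).$$
Then $\xi_r$ has the law of $\langle u,A_1^{(s)}\rangle$, and $g'$ is standard normal. Because $\mathbb EA_1A_1^\top=I/m$, we have $\mathbb E\|\xi\|^2\le1$ and $\mathbb E\langle\xi,g'\rangle=\sqrt m\,\gamma(u)$.

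Put $v=\mathbb E\xi^*$, so that $\|v\|\le1$. The conditional mean of $\xi_1$ given its sign and rank, with ties broken at random, is a randomly signed uniform coordinate of $v$. Thus
$$\langle v,A_1^{(1)}\rangle\preceq\langle u,A_1^{(s)}\rangle .$$
By Cauchy–Schwarz and the rearrangement inequality,
$$\gamma(v)=\mathbb E\langle\xi^*,q\rangle\ge\mathbb E\langle\xi^*,g'^*\rangle/\sqrt m-\delta_m\ge\gamma(u)-\delta_m .$$
Using $v$ in the definition of $\mathcal E_1(T)$ finishes the proof. ∎

## 5 Conclusion

Above entropy $\log(m/s)$, formula (2) gives the contraction of convex sets of width $O(\sqrt m)$ up to a small additive error. In this regime sparsity causes no extra contraction, and it can reduce contraction greatly. Two questions remain open.

- For nonconvex $T$, the value $\sigma(G;T)$ can exceed Gordon's bound. Under (3), is $\sigma(A;T)$ still at least this true value, up to a small error?
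- Is $\mathcal E_s(T)$ monotone in $s$, up to $o(1)$? Theorem 2 identifies only the two extremes.

## A Concluding the Main Theorem

### A.1 The Lower Bound

Let $u$ attain (2), and take an integer $L\ge1/\epsilon$. Clip the coordinates of $u$ at $\pm L/\sqrt m$ and round them toward zero, obtaining $u'\in U_L$. At most $m/L^2$ coordinates are clipped, so Proposition 11(b) gives $\gamma(u')\ge\gamma(u)-3/\sqrt L$.

Apply Lemma 9 with $B=A$, $\psi=0$, $U=U_L$ and accuracy $\epsilon/2$. For each $g$, the signed permutation of $u'$ aligned with $g$ has inner product at least $\gamma(u')-d(g)$ with $g/\sqrt m$. By Proposition 11(c),
$$\Xi\ge\Theta(\gamma(u'),u')-\delta_m\ge\mathcal E_s(T)-3/\sqrt L-\delta_m .$$
Since $\|Ax\|\ge\max_{v\in U_L}\langle v,Ax\rangle$, Theorem 1(a) follows for large $L$ and $C$. ∎

### A.2 The Upper Bound

Let $T$ be convex. We choose $\nu\in(0,1/2)$ small in terms of $\epsilon$, then a large integer $L\ge\max(2/\epsilon,\nu^{-1/2})$, and then $C$. Below, $R$ ranges over sets of $\lfloor\nu m\rfloor$ rows, and $m'=m-|R|$.

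**Step 1: separating the large coordinates of $u$.** Let $U_R$ consist of the vectors in the grid $U_L$ on the $m'$ rows outside $R$ that satisfy $\|u\|_\infty\le(\nu m)^{-1/2}$. Extend them by zeros on $R$.

By the minimax theorem, $\sigma(A;T)=\max_{\|u\|\le1}\min_{x\in T}\langle u,Ax\rangle$. Put the largest coordinates of $u$ into $R$, and round the others toward zero. This gives
$$\sigma(A;T)\le\max_R\max_{u\in U_R}\min_{x\in T}\big[\langle u,Ax\rangle+\|A_Rx\|\big]+\frac2LY_0,\qquad Y_0=\max_{x\in T}\frac{\|Ax\|_1}{\sqrt m}.\tag{9}$$
The variable $Y_0$ is the maximum of $\max_x\langle u,Ax\rangle$ over the $2^m$ vectors with entries $\pm m^{-1/2}$. By (4), each of these variables has mean at most $2/\epsilon$. Proposition 14 then yields $\mathbb EY_0\le C_4/\epsilon$.

Given $A_R$, the remaining rows form a matrix $B$ as in Section 2.2, where $s-s_i$ is the number of nonzeros of column $i$ in $R$. Apply Lemma 9 conditionally, with $\psi(x)=\|A_Rx\|$ and accuracy $\epsilon/4$. Call the resulting value $\Xi_R$.

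Each application fails with probability at most $e^{-\epsilon^2m/320}$, and there are at most $(e/\nu)^{\nu m}$ sets $R$. So, for small $\nu$ and large $m$, with probability at least $1-\epsilon/2$,
$$\sigma(A;T)\le\max_R\Xi_R+\epsilon/4+2Y_0/L.\tag{10}$$

**Step 2: one rule for all test vectors.** A rule is a map $\chi$ from the finitely many values of $A$ to $T$. For nonnegative decreasing $u$, the expression
$$\mathbb E\big[\langle q,u\rangle\|\chi(A)\|+\langle u,A\chi(A)\rangle\big]\tag{11}$$
is linear in $u$ and convex in $\chi$. By the minimax theorem, a single rule $\chi$ makes it at most $\mathcal E_s(T)$ for all such $u$ in the unit ball. Fix this rule, and define
$$b_i=\max_{v,\varphi}\ \mathbb E\big[\chi_i(A)\,\varphi\,\langle v,A_i\rangle\big]\ge0 .$$
Here $\|v\|\le1$, $\|v\|_\infty\le(\nu m)^{-1/2}$, and $\varphi\in[-1,1]$ is a function of the support of $A_i$.

Cauchy–Schwarz gives $b_i^2\le\mathbb E\chi_i(A)^2/m$. Next, choose a maximizer $(v,\varphi)$ for each $i$. The resulting variables $\varphi\langle v,A_i\rangle$ are independent, and each is a mixture of Rademacher sums with variances at most $1/(\nu m)$. Since $\chi(A)\in T$, (4) gives $\sum_ib_i\le2w(T)/\sqrt{\nu m}$. Hence
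$$\sum_ib_i^2\le\frac1m,\qquad\sum_ib_i\le\frac2{\epsilon\sqrt\nu}.\tag{12}$$

**Step 3: bounding $\Xi_R$.** Fix $A$, $R$ and $u\in U_R$. Let $\tilde A$ be a fresh copy of the matrix. We generate $B$ from its rows outside $R$.

Suppose that column $i$ of $\tilde A$ has $\tilde s_i$ nonzeros in those rows. Delete uniformly chosen nonzeros, or add uniformly placed ones with fresh signs, until there are $s_i$. By symmetry, $B$ has the required law. Moreover,
$$\mathbb E[\langle u,B_i\rangle\mid\tilde A]=(1-f_i)\langle u,\tilde A_i\rangle,\qquad f_i=(1-s_i/\tilde s_i)_+\le1-s_i/s,$$
with $f_i=0$ when $\tilde s_i=0$.

Let $P$ be a signed permutation with $Pu=u^*$. We bound the minimum in $\Xi_R$ by its value at $X=\chi(P\tilde A)$. The law of $X$ does not depend on $u$, $R$ or $A$. There are three terms to estimate.

First, $f_i$ depends on $\tilde A$ only through the support of $\tilde A_i$. The definition of $b_i$ therefore gives
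$$\mathbb E\langle u,BX\rangle-\mathbb E\langle u,\tilde AX\rangle\le\sum_i(1-s_i/s)b_i\le Y_1:=\max_R\sum_{r\in R}\sum_ib_iA_{ri}^2 .$$
Second, the penalty has mean at most $Y_2:=\mathbb E_X\max_R\|A_RX\|$.

Third, extend $g$ to a standard normal vector in $\mathbb R^m$. We have $\langle g,u\rangle/\sqrt m\le\gamma(u)+d(g)$ and $\sqrt{m/m'}\le1+\nu$. Hence
$$\|X\|_B\langle g,u\rangle/\sqrt{m'}\le\gamma(u)\|X\|+\nu+2d(g).$$
Together with the bound on (11), these estimates give, for every $R$,
$$\Xi_R\le\mathcal E_s(T)+\nu+2\delta_m+Y_1+Y_2.\tag{13}$$

**Step 4: the error terms.** The row load $\sum_ib_iA_{ri}^2$ has mean $\sum_ib_i/m$ and, by (12), variance at most $m^{-2}$. Cauchy–Schwarz over $r\in R$ gives
$$\mathbb EY_1\le2\sqrt\nu/\epsilon+\sqrt\nu .$$
For fixed $x\in T$, write $x=x'+x''$, where $x'$ keeps the coordinates of size at most $\sqrt{s/m}$. Then
$$\mathbb E(Ax')_r^4\le\frac3{m^2}+\frac{\|x'\|_4^4}{sm}\le\frac4{m^2},\qquad \|A_Rx'\|\le(\nu m)^{1/4}\|Ax'\|_4 .$$
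Also $\mathbb E\|Ax''\|\le\|x''\|$. By (5) and the independence of $X$ and $A$,
$$\mathbb EY_2\le(4\nu)^{1/4}+e^{-(\alpha-1)C/2}.$$

Choose the parameters so that $\nu+2\delta_m\le\epsilon/4$ and $\mathbb E(2Y_0/L+Y_1+Y_2)\le\epsilon^2/4$. By Markov's inequality, the last sum is at most $\epsilon/2$ with probability at least $1-\epsilon/2$. Now (10) and (13) prove Theorem 1(b). ∎

### A.3 Merging the Bounds

*Proof of Corollary 3.* Part (a) is trivial if $\mathcal E_G(T)=0$. Otherwise $w(T)\le\sqrt m$, because $\mathcal E_G(T)\le(1-w(T)/\sqrt m)_+$. Now apply Theorem 1(a) with accuracy $\epsilon/2$, and then Theorem 2.

For part (b), combine (1), Theorem 2, and both parts of Theorem 1 with accuracy $\epsilon/5$. ∎

## B Sharpness

### B.1 A Family of Examples

Let $x_0=k^{-1/2}(1,\dots,1)\in\mathbb R^k$. For $a>0$ and $p\in(0,1]$, put
$$Y=\{y\in\mathbb R^N:\ \|y\|_\infty\le a/N,\ \|y\|_1\le ap\},\qquad T=\rho\cdot(\{x_0\}\times Y),\qquad \rho=(1+a^2/N)^{-1/2}.$$
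The set $T$ is convex, and its vectors have norms in $[\rho,1]$. In particular, $\mathcal E_G(T)\ge\rho-w(T)/\sqrt m$. If $a/N\le k^{-1/2}$, then $H_\alpha(T)\ge\log k$.

For a random variable $\xi$, let $e_p(\xi)$ be the maximum of $\mathbb E\varphi\xi$ over randomized $\varphi$ with $|\varphi|\le1$ and $\mathbb E|\varphi|\le p$. This is the integral of the top $p$-fraction of the quantiles of $|\xi|$. It is continuous in the Wasserstein metric $W_1$. By the law of large numbers and Jensen's inequality, as $N\to\infty$,
$$w(Y)/a\to e_p(g_1)\le p\sqrt{2\log(2/p)}.\tag{14}$$

Condition on $b=A(x_0,0)$, and let $A_\circ$ be a fresh column. Let $\varphi$ be a randomized function of $A_\circ$, possibly depending on the first $k$ columns, with $|\varphi|\le1$ and $\mathbb E|\varphi|\le p$. For $\lambda\in(0,1)$, the vector $y_i=-\lambda(a/N)\varphi(A_{k+i})$ almost surely lies in $Y$ for all large $N$. Letting $\lambda\to1$, we obtain almost surely
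$$\limsup_{N\to\infty}\sigma(A;T)\le\|b-a\,\mathbb E[\varphi A_\circ]\|.\tag{15}$$

### B.2 The Gain over Gaussian Matrices

Let $q'$ be $q$ clipped at $L/\sqrt m$. By Proposition 11, $\gamma(q')\ge1-\epsilon/4$ for large $L$ and $m$. Put $\delta=\epsilon/(8L)$. Since $e_p(g_1)/p\to\infty$ as $p\to0$, we can fix $p$ with $\delta e_p(g_1)/p\ge4\sqrt M$.

Take $a=\delta\sqrt m/p$ and $k=N=D'm$. For a large integer $D'$, we have $\rho\ge1-\epsilon/8$ and $H_\alpha(T)\ge\log(D'm)$. By (14), also $w(T)\ge\sqrt{Mm}$. So $\mathcal E_G(T)=0$ for $Mm$ rows, and (1) gives the Gaussian claim.

For $s=1$, the part $y$ contributes at most $\|q'\|_\infty\|y\|_1\le L\delta$ to $|\langle q',Ax\rangle|$. The contribution of $x_0$ has mean zero. Hence
$$\mathcal E_1(T)\ge\rho\gamma(q')-L\delta\ge1-\epsilon/2 .$$
Finally, $w(T)\le(\delta/p)\sqrt m$ regardless of $D'$. So Theorem 1(a), with accuracy $\min(\epsilon/2,p/\delta)$, applies once $D'$ and $m$ are large. This proves Theorem 4(a). ∎

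### B.3 The Entropy Threshold

Take $p=(sk/(4em))^s$ and $a=\sqrt k/p$. By (14), the limit of $w(T)^2$ is at most $2\delta m\log(8e/\delta)$. Thus $\mathcal E_G(T)\ge1-\epsilon$ for small $\delta$ and large $N$.

Let $R$ be the set of rows hit exactly once by the first $k$ columns. Each of their $sk$ nonzeros collides with probability at most $\delta$. Consequently,
$$\mathbb E\|b_{R^c}\|^2=\mathbb E\big(1-|R|/(sk)\big)\le\delta .$$
With probability at least $1-2\delta-\sqrt\delta$, we have $|R|\ge sk/2$ and $\|b_{R^c}\|\le\delta^{1/4}$. On this event $|R|\ge s$; for $k=1$ this is automatic.

Let $E$ be the event that all nonzeros of $A_\circ$ lie in $R$ and have the signs of $b$. Then
$$\mathbb P(E)=2^{-s}\binom{|R|}s\Big/\binom ms\ge p,\qquad \mathbb E[A_\circ\mid E]=\frac{s\sqrt k}{|R|}\,b_R .$$
The choice $\varphi=\dfrac{p\,|R|}{sk\,\mathbb P(E)}\mathbf 1_E$ is admissible, and it gives $a\,\mathbb E[\varphi A_\circ]=b_R$. The right side of (15) is then at most $\delta^{1/4}$. Taking $\delta$ small and $N$ large proves Theorem 4(b). ∎

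### B.4 Other Nonzero Values

Let $\xi=s^{-1/2}\sum_{l\le s}W_lg_l$. It is a nontrivial scale mixture of Gaussians with unit variance, so $\mathbb E|\xi|<\mathbb E|g_1|$.

We claim that $\tau:=e_p(\xi)-e_p(g_1)>0$ for some $p$. Otherwise, for all $t\ge0$,
$$\mathbb E(|\xi|-t)_+=\sup_p\,(e_p(\xi)-tp)\le\mathbb E(|g_1|-t)_+,$$
with strict inequality near $t=0$. Integrating over $t$ would give $\mathbb E\xi^2<1$, a contradiction.

Fix such a $p$, and take $a=\tau\sqrt m$. Given $b$, put $\xi_b=\sqrt m\langle b,A_\circ\rangle$, and let $\varphi$ attain $e_p(\xi_b)$. The column has covariance $I/m$, so $\|\mathbb E[\varphi A_\circ]\|\le m^{-1/2}$. The square of the right side of (15) is therefore at most
$$\|b\|^2-2\tau e_p(\xi_b)+\tau^2,$$
which is a continuous function of $b$.

For fixed $m$ and $k\to\infty$, the vector $b$ tends in law to $g/\sqrt m$. For $b=g/\sqrt m$ and $m\to\infty$, we have $\|b\|\to1$ in probability, and the conditional law of $\xi_b$ tends in $W_1$ to the law of $\xi$. Indeed, $\xi_b$ samples a fixed number $s$ of coordinates of $g$, and its second moment is $\|b\|^2$.

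Now take $m$ large, then $k$ arbitrarily large, and then $N$ large. Using $\sqrt{1+z}\le1+z/2$, we obtain with probability at least $0.9$
$$\sigma(A;T)\le1-\tau e_p(\xi)+\tfrac58\tau^2=1-\tau e_p(g_1)-\tfrac38\tau^2 .$$
On the other hand, (14) gives $\mathcal E_G(T)\ge1-\tau e_p(g_1)-\tau^2/8$. This proves Theorem 4(c) with $c=\tau^2/4$. ∎
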